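# Local Distributions in Q-Learning for Mean Field Control Games: Resistance, Recurrence and Spontaneous Currents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-timescale Q-learning algorithm of [Angiuli et al., 2024] follows one local distribution for each state-action pair. Its convergence theorem assumes that the ODE for the Q-table has a globally stable equilibrium. We ask what force the local distributions exert on the policy, and how the geometry of the state space affects stability. For congestion costs on a graph, they reward the policy for increasing a weighted count of spanning trees. Along any sequence of arc-transitive graphs, the stability threshold of the correct equilibrium tends to zero if and only if the normalized effective resistance diverges. On large $d$-dimensional tori we compute the threshold exactly. It converges to the inverse of the expected number of returns of simple random walk on $\mathbb Z^d$, hence to zero precisely when $d\le2$. Above the threshold, no ratio of learning rates restores stability, and a costly current appears. We find its size in dimension one, and its sharp weak-congestion asymptotics in dimension two.

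## 1 Introduction

### 1.1 Background

Mean field games [Lasry and Lions, 2007; Huang et al., 2006] describe competition in a large population, and mean field control describes cooperation. Mean field control games (MFCG), introduced in [Angiuli et al., 2022a], combine the two. Many large groups compete, and an agent's cost depends on a global distribution and on the local distribution of her own group.

To account for a group's influence on its own distribution, [Angiuli et al., 2022b] proposed a modified Bellman equation. The cost of action $a$ at state $x$ is evaluated at the stationary law $\mu^{(x,a)}$ that would result if the group always played $a$ at $x$. Algorithms that track all these laws were analyzed in [Angiuli et al., 2023] for control and in [Angiuli et al., 2024] for MFCG.

The MFCG convergence theorem assumes that the ODE for the Q-table has a globally asymptotically stable equilibrium (GASE); see [Angiuli et al., 2024, Assumption 4.7]. This is checked there in a two-state example, and under a contraction condition that, for congestion costs, forces the interaction to vanish as the state space grows. The actor-critic extension [Fouque et al., 2025] also assumes a GASE. The Lyapunov analysis of [An et al., 2024] concerns an iteration with a single distribution.

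We ask what the laws $\mu^{(x,a)}$ do to the learning dynamics on a large state space. We study agents on a graph with the logarithmic crowd aversion of standard benchmarks [Perrin et al., 2020]. They may diffuse for free or pay to steer. Diffusion already spreads them uniformly, so the correct Q-table, denoted $Q^0$, recommends not steering. Let $\lambda$ be the strength of local congestion and $\beta$ the responsiveness of the policy, defined in (3.4). We obtain four results.

1. On arc-transitive graphs, the stability of $Q^0$ is governed by $\lambda\beta g$, where $g$ is the normalized mean effective resistance (Theorem 4.4).
2. On large tori the exact threshold for $\lambda\beta$ does not depend on the discount factor. It tends to $1/r_d$, where $r_d$ is the expected number of returns of simple random walk on $\mathbb Z^d$ (Theorem 5.2).
3. Above the threshold, arbitrarily small biases grow into a current that survives the infinite-volume limit. In the plane, its weak-congestion size is $4\exp\{-\frac\pi2(1+\frac1{\lambda\beta})\}$ (Theorem 5.4).
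4. For $d\le2$ and weak steering with quadratic cost, currents also attract the discrete algorithm in the nearly greedy regime used by [Angiuli et al., 2024] (Theorem 5.5).

The closest earlier work on the mechanism is the buck-passing game of [Cominetti et al., 2022]. There each vertex minimizes its own stationary mass, and the Markov chain tree theorem supplies a potential; [Catalano et al., 2022] treat a maximization version. We borrow that use of the tree theorem, together with the perturbation formula of [Schweitzer, 1968]. The special role of $d\le2$ resembles that in weakly coupled Schrödinger operators [Simon, 1976]. To our knowledge, the four results above are new.

All statements concern the idealized algorithm and its ODEs, on which the existing convergence proof rests. We make no claim about sample paths of the stochastic versions.

### 1.2 Structure of the Paper

Section 2 defines the model. Section 3 recalls the algorithm and expresses the local distributions through spanning trees. Section 4 proves the resistance criterion, and Section 5 treats grids. Two auxiliary proofs are in the appendices.

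## 2 Model and MFCG Formulation

### 2.1 Model and Notations

**State space.** Let $\mathcal X$ be the vertex set of a connected simple graph with $N\ge3$ vertices and degree $D$. We assume that it is *arc-transitive*: automorphisms act transitively on ordered pairs of neighbors $x\sim y$. Cycles, the tori $(\mathbb Z/L\mathbb Z)^d$ and hypercubes are examples. Let $P$ be the transition matrix of simple random walk.

**Actions.** Fix a nonempty finite set $T\subset(0,1)$ of steering strengths. At $x$, an agent either idles ($a=0$) or chooses $a=(y,\tau)$ with $y\sim x$ and $\tau\in T$. Numbering the neighbors gives a common action set. The kernel is
$$p(\cdot|x,0)=P(x,\cdot),\qquad p(\cdot|x,(y,\tau))=(1-\tau)P(x,\cdot)+\tau\delta_y .$$

**Costs.** For a global distribution $\mu$ and a local distribution $\tilde\mu$, let
$$f(x,a,\mu,\tilde\mu)=c(a)+\lambda\log(N\tilde\mu(x))+\lambda_{\rm gl}\log(N\mu(x)).$$
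Here $\lambda>0$, $\lambda_{\rm gl}\ge0$, $c(0)=0$ and $c(y,\tau)=c(\tau)>0$. The discount factor is $\gamma\in(0,1)$.

**Green functions.** Every policy $\pi$ gives an irreducible matrix $P^\pi$, with stationary law $\nu^\pi$. Put $G^\pi=(I-P^\pi+\mathbf 1\nu^\pi)^{-1}-\mathbf 1\nu^\pi$. Both $\nu^\pi$ and $G^\pi$ are smooth in $\pi$, and
$$(I-P^\pi)G^\pi=G^\pi(I-P^\pi)=I-\mathbf 1\nu^\pi,\qquad G^\pi\mathbf 1=0.\tag{2.1}$$
For simple random walk we write $G$ for this matrix and $\Pi$ for the matrix with all entries $1/N$. The matrix $G$ is symmetric and positive semidefinite. By arc-transitivity, the numbers
$$g:=G(x,x),\qquad g_1:=G(y,x)=g-1+1/N\quad(y\sim x)$$
do not depend on $x$ or $y$. The effective resistance between $x$ and $y$ is $\frac2D(g-G(x,y))$. Thus $g$ is $D/2$ times the mean resistance between two independent uniform vertices.

### 2.2 MFCG Solution

**Definition 2.1** ([Angiuli et al., 2024], with uniform initial law). A pair $(\hat\pi,\hat\mu)$ solves the MFCG if $\hat\mu=\nu^{\hat\pi}$ and $\hat\pi$ minimizes
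$$\pi\mapsto\mathbb E^\pi\sum_{n\ge0}\gamma^nf(X_n,A_n,\hat\mu,\nu^\pi).$$

**Proposition 2.2.** For a given model and $\gamma$ close enough to $1$, the only solution is the idle policy with the uniform distribution.

*Proof.* See Appendix A. ∎

This proposition identifies the answer that the algorithm should find. The results below hold for every $\gamma\in(0,1)$.

## 3 Algorithm and Local Distributions

### 3.1 Idealized Three-timescale Algorithm

Fix $\phi>0$. A table $Q$ defines the soft-min policy $\pi(a|x)\propto e^{-\phi Q(x,a)}$. Let $\pi^{(x,a)}$ play $a$ at $x$ and follow $\pi$ elsewhere. With $\pi_n$ the policy of $Q_n$, the idealized algorithm is
$$\begin{aligned}
\mu_{n+1}&=\mu_n+\rho^\mu_n\big[\mu_nP^{\pi_n}-\mu_n\big],\\
Q_{n+1}(x,a)&=Q_n(x,a)+\rho^Q_n\Big[f(x,a,\mu_n,\mu_n^{(x,a)})+\gamma\sum_yp(y|x,a)\min_bQ_n(y,b)-Q_n(x,a)\Big],\\
\mu^{(x,a)}_{n+1}&=\mu^{(x,a)}_n+\rho^{\tilde\mu}_n\big[\mu^{(x,a)}_nP^{\pi_n^{(x,a)}}-\mu^{(x,a)}_n\big].
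\end{aligned}\tag{3.1}$$
The *full ODE* has the three brackets as its vector field, multiplied by $1$, $1/\epsilon$ and $1/(\epsilon\tilde\epsilon)$ respectively. In the three-timescale regime $\epsilon$ and $\tilde\epsilon$ are small. For fixed $Q$, the last equation is linear and drives $\mu^{(x,a)}$ exponentially fast to $\nu^{\pi^{(x,a)}}$.

### 3.2 Local Distributions and Spanning Trees

The cost uses $\mu^{(x,a)}$ only at the point $x$. We therefore study
$$R^\pi(x,a):=\nu^\pi(x)\big/\nu^{\pi^{(x,a)}}(x).$$
Let $Z_x(\pi)$ be the sum, over spanning trees oriented toward $x$, of the product of the entries of $P^\pi$ along the tree. Put $Z=\sum_xZ_x$. The Markov chain tree theorem states that $\nu^\pi(x)=Z_x(\pi)/Z(\pi)$; see [Anantharam and Tsoucas, 1989].

**Lemma 3.1.** For every $\pi$, $x$ and $a$,
$$R^\pi(x,a)=\frac{Z(\pi^{(x,a)})}{Z(\pi)}=1-\sum_y\big(p(y|x,a)-P^\pi(x,y)\big)G^\pi(y,x).\tag{3.2}$$
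The last expression stays positive when $p(\cdot|x,a)$ is replaced by any probability vector.

*Proof.* The first equality holds because $Z_x$ does not involve row $x$.

Now replace row $x$ of $P^\pi$ by any probability vector $p'$. The new chain reaches $x$ from every state, so it has a unique stationary law $\nu'$, and $\nu'(x)>0$. Stationarity reads $\nu'(I-P^\pi)=\nu'(x)(p'-P^\pi(x,\cdot))$. Multiplying by $G^\pi$ gives
$$\nu'-\nu^\pi=\nu'(x)\big(p'-P^\pi(x,\cdot)\big)G^\pi.$$
Evaluate at $x$ and divide by $\nu'(x)$. ∎

Fix $\mu$ uniform and put the local distributions at equilibrium. The *middle ODE* is then
$$\dot Q(x,a)=c(a)+\lambda\log(N\nu^\pi(x))-\lambda\log R^\pi(x,a)+\gamma\sum_yp(y|x,a)\min_bQ(y,b)-Q(x,a).\tag{3.3}$$
Assumption 4.7 of [Angiuli et al., 2024] requires (3.3) to have a GASE. Compared with using the single law $\nu^\pi$, the local distributions add exactly the term $-\lambda\log R^\pi$. It favors actions that increase $Z$.

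Let $Q^0(x,a)=c(a)$, with policy $\pi^0(a)\propto e^{-\phi c(a)}$. Then $P^{\pi^0}=P$. Since $G(\cdot,x)$ is constant on the neighbors of $x$, (3.2) gives $R^{\pi^0}\equiv1$. Hence $Q^0$ is a rest point of (3.3), and its greedy policy is to idle. Define
$$\beta:=\phi\sum_{y\sim x}\sum_{\tau\in T}\pi^0(y,\tau)\,\tau^2>0.\tag{3.4}$$
For instance, take $c(\tau)=c_0\tau^2$ on a uniform mesh of $(0,1)$. Refining the mesh and then letting $\phi\to\infty$ gives $\beta\to1/(2c_0)$.

## 4 Stability: Three-timescale Approach

We call a rest point *stable* if all eigenvalues of its Jacobian have negative real part, and *unstable* if one has positive real part. An unstable rest point rules out a GASE.

### 4.1 Linearization

Let $\mathcal H$ be the space of functions $\xi(x,y)$ on ordered pairs of neighbors with $\sum_{y\sim x}\xi(x,y)=0$ for all $x$. Equip it with $\langle\xi,\eta\rangle=\sum_{x,y}P(x,y)\xi(x,y)\eta(x,y)$, and equip $\mathbb R^{\mathcal X}$ with the usual inner product. Define
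$$B_\xi(x,y)=P(x,y)\xi(x,y),\qquad(\nabla h)(x,y)=h(y)-Ph(x).$$
Then $\nabla^*\xi=B_\xi^\top\mathbf 1$ and $\nabla^*\nabla=I-P^2$. Since $(I-P^2)G=(I+P)(I-\Pi)$, we have
$$\|\nabla G^{1/2}\|^2\le2.\tag{4.1}$$
Define $K:\mathcal H\to\mathcal H$ by
$$(K\xi)(x,y)=(PGB_\xi G)(x,x)-(GB_\xi G)(y,x).$$
It satisfies
$$\langle\eta,K\xi\rangle=-\operatorname{tr}(B_\eta GB_\xi G),\tag{4.2}$$
so it is symmetric. Let $\chi$ be its largest eigenvalue.

**Proposition 4.1.** Apart from eigenvalues equal to $-1$, the Jacobian of (3.3) at $Q^0$ has the spectrum of the following system on $\mathbb R^{\mathcal X}\times\mathcal H$:
$$\dot v=-(I-\gamma P)v+\lambda G\nabla^*\xi,\qquad\dot\xi=-(I-\lambda\beta K)\xi-\gamma\beta\nabla v.\tag{4.3}$$

*Proof.* Near $Q^0$ the minimum is attained only at $a=0$, so the vector field is smooth. Perturb $Q^0$ by $q$, write $\partial$ for first variations, and put $v=q(\cdot,0)$. We have $\partial P^\pi=B_\xi$ for some $\xi\in\mathcal H$.

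Differentiating the stationarity equation gives $N\partial\nu^\pi=G\nabla^*\xi$. Differentiating (2.1) and multiplying by $G$ gives $(I-\Pi)\partial G^\pi=GB_\xi G$. Thus $\partial G^\pi(y,x)$ equals $(GB_\xi G)(y,x)$ up to a term independent of $y$. Moreover, $\sum_yB_\xi(x,y)G(y,x)=0$. Hence (3.2) yields
$$\partial R^\pi(x,0)=0,\qquad\partial R^\pi(x,(y,\tau))=\tau(K\xi)(x,y).$$
With the convention $\tau=0$ for the idle action, the linearized equation is
$$(\dot q+q)(x,(y,\tau))=(\gamma Pv+\lambda G\nabla^*\xi)(x)+\tau(\gamma\nabla v-\lambda K\xi)(x,y).\tag{4.4}$$
The right side belongs to the space $\mathcal V$ of tables of the form $v'(x)-\tau\xi'(x,y)/\beta$ with $\xi'\in\mathcal H$. So $\mathcal V$ is invariant, and the Jacobian acts as $-I$ on the quotient. For such a table $q$,
$$\partial P^\pi(x,y)=-\phi\sum_a\pi^0(a)q(x,a)\big(p(y|x,a)-P(x,y)\big)=\xi'(x,y)/D$$
by (3.4). Therefore $\xi'=\xi$ and $v'=v$, and (4.4) becomes (4.3). ∎

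For $\zeta\ge0$, put $M_\zeta=\gamma\nabla\big((1+\zeta)I-\gamma P\big)^{-1}G\nabla^*$. This operator is symmetric, and (4.1) gives
$$0\preceq M_\zeta\preceq\tfrac{2\gamma}{1-\gamma}I.\tag{4.5}$$

**Proposition 4.2.**

(i) If $\lambda\beta\chi<1$, then $Q^0$ is stable. In addition, the uniform law is stable for the slow ODE along the branch of rest points $\mu\mapsto Q_\mu$ through $Q^0$.

(ii) If $\lambda\beta\langle\xi,(K-M_0)\xi\rangle>\|\xi\|^2$ for some $\xi\in\mathcal H$, then $Q^0$ is unstable.

*Proof.* (i) Let $W=\lambda\|\xi\|^2+\gamma\beta\langle v,(I-P)v\rangle$. Along (4.3) the cross terms cancel, as in the Lasry–Lions duality argument, because $\langle(I-P)v,G\nabla^*\xi\rangle=\langle\nabla v,\xi\rangle$. Thus
$$\tfrac12\dot W=-\lambda\langle\xi,(I-\lambda\beta K)\xi\rangle-\gamma\beta\langle v,(I-P)(I-\gamma P)v\rangle.$$
It follows that $\xi$ and $(I-\Pi)v$ decay exponentially. The mean of $v$ decays at rate $1-\gamma$.

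The implicit function theorem now provides the branch $Q_\mu$. Write $\mu=(1+m)/N$ with $\sum_xm(x)=0$. To first order, this adds $\lambda_{\rm gl}m$ to the first equation of (4.3). Put $H=(I-\gamma P)^{-1}$ and $A=I-\lambda\beta(K-M_0)$, which is positive definite. At rest, $\xi=-\gamma\beta\lambda_{\rm gl}A^{-1}\nabla Hm$. The linearized slow ODE is $\dot m=-(I-P)m+\nabla^*\xi$. Consequently,
$$\tfrac12\tfrac d{dt}\langle m,Hm\rangle=-\langle m,H(I-P)m\rangle-\gamma\beta\lambda_{\rm gl}\langle\nabla Hm,A^{-1}\nabla Hm\rangle,$$
which is negative for $m\ne0$.

(ii) The largest eigenvalue of $\lambda\beta(K-M_\zeta)$ is continuous and bounded in $\zeta\ge0$, and it exceeds $1$ at $\zeta=0$. So it equals $1+\zeta$ for some $\zeta>0$. Let $\xi$ be a corresponding eigenvector, and let $v=\lambda((1+\zeta)I-\gamma P)^{-1}G\nabla^*\xi$. Then $e^{\zeta t}(v,\xi)$ solves (4.3). ∎

### 4.2 The Resistance Criterion

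**Proposition 4.3.** We have $\chi\le2g$. If $g\ge2$, we also have $\chi\ge g/2-1$.

*Proof.* For the upper bound, fix $\xi$ and factor $B_\xi=\Xi\nabla$, where $(\Xi\eta)(x)=\sum_yP(x,y)\xi(x,y)\eta(x,y)$. The matrix $\Xi\Xi^*$ is diagonal with trace $\|\xi\|^2$. Every real square matrix $C$ satisfies $-\operatorname{tr}C^2\le\|C\|_{\rm HS}^2$, where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. By (4.1) and (4.2),
$$\langle\xi,K\xi\rangle\le\|G^{1/2}\Xi\nabla G^{1/2}\|_{\rm HS}^2\le2\operatorname{tr}(G\,\Xi\Xi^*)=2g\|\xi\|^2.$$

For the lower bound, fix a vertex $o$ and set
$$h=G(\cdot,o),\qquad h'=Ph,\qquad w=h-h'=\delta_o-1/N,\qquad\xi=\nabla h.$$
Then $h(o)=g$, $h'(o)=g_1$ and $\|\xi\|^2=\langle h+h',w\rangle=g+g_1$. Write $[h]$ for the diagonal matrix with entries $h$. We have
$$B_\xi=P[h]-[h']P=[w]-(I-P)[h]+[h'](I-P),$$
and therefore
$$GB_\xi G=G[w]G-(I-\Pi)[h]G+G[h'](I-\Pi).$$
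Both $G(y,x)$ and $G^2(y,x)$ are constant over pairs of neighbors. So for $y\sim x$, up to terms independent of $y$,
$$(GB_\xi G)(y,x)=(h(x)-g_1)h(y)-\tfrac1N(Gh')(y).$$
This gives
$$\langle\xi,K\xi\rangle=\sum_x(g_1-h(x))\big(P(h^2)-h'^2\big)(x)+\tfrac1N\langle h,(P+P^2)h\rangle.$$
Since $P$ is symmetric,
$$\sum_xh\big(P(h^2)-h'^2\big)=\sum_xhh'w=gg_1-\tfrac1N\langle h,Ph\rangle.$$
Combining the last two displays,
$$\langle\xi,K\xi\rangle=g_1^2+\tfrac1N\langle h,(2P+P^2)h\rangle.$$
Now $2P+P^2+\frac13(I-P)^2=\frac13(I+2P)^2$. Hence the last term is at least $-\|w\|^2/(3N)\ge-1/9$. For $g\ge2$ we conclude that
$$\chi\ge\frac{(g-1)^2-1/9}{2g}\ge\frac g2-1.\qquad∎$$

**Theorem 4.4.** On every arc-transitive graph, $Q^0$ is
$$\text{stable if }\ 2\lambda\beta g<1,\qquad\text{unstable if }\ \lambda\beta\Big(\frac g2-\frac{1+\gamma}{1-\gamma}\Big)>1.$$
In particular, fix $\gamma$ and consider a family of such graphs. There is an interval $0<\lambda\beta<b$ on which $Q^0$ is stable throughout the family if and only if $g$ is bounded on the family.

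*Proof.* Combine Propositions 4.2 and 4.3 with (4.5). The instability condition implies $g>2$, so the lower bound on $\chi$ applies. ∎

**Remark 4.5.** Suppose that all the $\mu^{(x,a)}$ are replaced by the single law $\nu^\pi$. Then the term $\log R^\pi$ disappears, and (4.3) holds with $K=0$. The proof of Proposition 4.2(i) gives stability for every graph and all parameters. The instability is therefore caused by following one distribution per state-action pair.

## 5 Grids

Let $\mathcal X=(\mathbb Z/L\mathbb Z)^d$ with $L\ge3$, and let $e_1,\dots,e_d$ be the unit vectors. Frequencies $k\in(2\pi/L)\mathbb Z^d$ are taken in $(-\pi,\pi]^d$. Write $\operatorname{Av}_LF=\frac1N\sum_{k\ne0}F(k)$, and set
$$E(k)=\sum_j(1-\cos k_j),\qquad S(k)=\sum_j\sin k_j,\qquad I_L(u)=\operatorname{Av}_L\frac{S^2}{E^2+u^2S^2}.$$
Let $P_u$ be the walk that steps by $\pm e_j$ with probability $(1\pm u)/(2d)$. It multiplies $e^{ik\cdot x}$ by $\hat P_u=1-(E-iuS)/d$.

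Let $p_{2m}$ be the probability that simple random walk on $\mathbb Z^d$ is at its starting point at time $2m$, and let $r_d=\sum_{m\ge1}p_{2m}$. By [Pólya, 1921], $r_d=\infty$ exactly when $d\le2$. By [Watson, 1939], $r_3=0.516\ldots$

### 5.1 The Exact Threshold

**Lemma 5.1.** For $0\le u<1$,
$$I_L(u)\xrightarrow[L\to\infty]{}I_\infty(u):=\sum_{m\ge1}(1-u^2)^{m-1}p_{2m}.$$
The convergence is locally uniform on $(0,1)$. In particular, $I_L(0)\to r_d$.

*Proof.* Let $u>0$. The summand is bounded by $u^{-2}$ and continuous away from $0$, so $I_L(u)$ tends to its integral against normalized Lebesgue measure. By dominated convergence, $u$ times this integral equals
$$\lim_{\varrho\uparrow1}\operatorname{Im}\int\frac{S/d}{1-\varrho\hat P_u}=\lim_{\varrho\uparrow1}\frac12\sum_n\varrho^n\big(P_u^n(0,e_1)-P_u^n(0,-e_1)\big),$$
where the walk is on $\mathbb Z^d$. Only odd $n$ contribute. Counting positive and negative steps gives
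$$P_u^{2m-1}(0,\pm e_1)=(1\pm u)(1-u^2)^{m-1}p_{2m},$$
which proves the formula. Local uniformity follows from monotonicity in $u$ and continuity of the limit.

At $u=0$, monotonicity gives $\liminf I_L(0)\ge r_d$, which settles $d\le2$. For $d\ge3$ the summand is $O(|k|^{-2})$. Frequencies with $|k|\le\delta$ then contribute $O(\delta^{d-2})$ uniformly in $L$, so the sums converge to the integral. That integral equals $r_d$ by monotone convergence. ∎

**Theorem 5.2.** There is $L_0(d)$ such that the following holds for all $L\ge L_0(d)$ and all values of the parameters.

(i) If $\lambda\beta I_L(0)<1$, then $Q^0$ is stable.

(ii) If $\lambda\beta I_L(0)>1$, then $Q^0$ is unstable. The corresponding rest point of the full ODE is unstable for every $\epsilon,\tilde\epsilon>0$.

Thus the critical value of $\lambda\beta$ tends to $1/r_d$. For $d\le2$ and any $\lambda,\phi>0$, the middle ODE has no GASE once $L$ is large.

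*Proof.* Appendix B shows that $\chi\le I_L(0)$ for large $L$. With Proposition 4.2, this gives (i).

For (ii), restrict the dynamics to configurations invariant under translations and permutations of coordinates. There $\mu$ is uniform and $v$ is constant. Also, $\xi$ is a multiple of the field $\xi^*(x,x\pm e_j)=\pm1$, which is therefore an eigenvector of $K$. The matrices $B_{\xi^*}$ and $G$ have multipliers $iS/d$ and $d/E$ at $k\neq0$. Since $\|\xi^*\|^2=N$, (4.2) gives $K\xi^*=I_L(0)\xi^*$. We also have $\nabla^*\xi^*=0$.

By (4.3) and (4.4), the restricted Jacobian $J_{\rm mid}$ of (3.3) has the simple eigenvalue $\lambda\beta I_L(0)-1>0$. Its other eigenvalues are $\gamma-1$ and $-1$. So $Q^0$ is unstable and $\det(-J_{\rm mid})<0$.

Let $J_{\rm full}$ be the restricted Jacobian of the full ODE. Its diagonal block for the local distributions is stable, and the Schur complement of that block is $J_{\rm mid}/\epsilon$. Hence $\det(-J_{\rm full})<0$ for all $\epsilon,\tilde\epsilon$. The polynomial $\det(\zeta I-J_{\rm full})$ therefore has a positive root. ∎

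On the cycle, $I_L(0)=(L-1)(L-2)/(3L)$ and $g=(L^2-1)/(6L)$. So the constant $2$ in the stability condition of Theorem 4.4 is optimal.

### 5.2 Spontaneous Currents

We next determine where the unstable trajectories go. Put $s=\phi\lambda$. Translation-invariant tables form an invariant set for (3.3). On this set $\nu^\pi$ is uniform, and (3.3) becomes
$$\dot Q(a)=c(a)-\lambda\log R^\pi(a)+\gamma\min Q-Q(a).\tag{5.1}$$

**Proposition 5.3.** Along (5.1), the function
$$\Phi(\pi)=\frac1N\log Z(\pi)-\frac s{1+s}\log\sum_a\pi(a)^{1+1/s}e^{c(a)/\lambda}$$
is nondecreasing. Its derivative vanishes exactly when $\pi\propto\pi^0(R^\pi)^s$.

*Proof.* Put $\theta=-\phi Q$. By (3.2), $m=\pi R^\pi$ is a probability vector. Let $m'$ be the probability vector proportional to $\pi^{1+1/s}e^{c/\lambda}$. Since $Z$ is affine in each row of the policy, Lemma 3.1 gives
$$\tfrac1N\tfrac d{dt}\log Z=\sum_a\dot\pi(a)R^\pi(a)=\langle m-\pi,\dot\theta\rangle.$$
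The subtracted term in $\Phi$ has derivative $\langle m'-\pi,\dot\theta\rangle$. By (5.1), $\dot\theta=s\log(m/m')$ up to a term independent of $a$. Therefore
$$\dot\Phi=s\sum_a\big(m(a)-m'(a)\big)\log\frac{m(a)}{m'(a)}\ge0.$$
Equality means $m=m'$, which is the stated condition. ∎

Give the action $(x\pm e_j,\tau)$ the *signed strength* $\sigma=\pm\tau$, and give the idle action $\sigma=0$. Call a table *symmetric* if it depends only on $\sigma$. Equation (5.1) preserves such tables. For them $P^\pi=P_u$, where $u=\mathbb E_\pi[\sigma]$ is the *current*. Define
$$\Psi(z)=\frac{\mathbb E_{\pi^0}[\sigma(1+\sigma z)^s]}{\mathbb E_{\pi^0}[(1+\sigma z)^s]},\qquad|z|\le1.$$

**Theorem 5.4.** Assume $\lambda\beta r_d>1$, which always holds for $d\le2$. There is $u_*>0$ with the following property. For all large $L$, every solution of (3.3) that starts from a symmetric table with $Q(\tau)<Q(-\tau)$ for all $\tau\in T$ converges to a rest point with current $u_L\ge u_*$. For any choice of these initial tables:

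(i) If $d=1$, then $u_L\to\Psi(1)$ as $L\to\infty$.

(ii) If $d=2$, every limit point $u_\infty$ of $(u_L)$ satisfies
$$u_\infty=(4+o(1))\exp\Big\{-\frac\pi2\Big(1+\frac1{\lambda\beta}\Big)\Big\}\qquad\text{as }\lambda\to0,$$
with the other parameters fixed.

The limiting policy pays at least $u_L\min_\tau c(\tau)/\tau$ per step for steering. It does not reduce congestion, since its stationary law is still uniform.

*Proof.* **Step 1: rest points.** An action of signed strength $\sigma$ puts total mass $(1+\sigma)/2$ on the positive directions. By Fourier inversion and symmetry,
$$\tfrac12\big(G^\pi(-e_j,0)-G^\pi(e_j,0)\big)=\operatorname{Av}_L\frac{-iS}{E-iuS}=uI_L(u).$$
Hence (3.2) becomes
$$R^\pi(\sigma)=1+(\sigma-u)uI_L(u)=\big(1-u^2I_L(u)\big)\big(1+\sigma z_L(u)\big),\qquad z_L(u):=\frac{uI_L(u)}{1-u^2I_L(u)}.$$
The positivity statement in Lemma 3.1, applied with $\sigma=0,\pm1$, gives $1-u^2I_L(u)>0$ and $|z_L(u)|<1$. Thus the symmetric policies with $\dot\Phi=0$ correspond to the roots of
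$$u=\Psi(z_L(u)).\tag{5.2}$$
Let $\bar\tau=\max T$. Both sides of (5.2) are analytic on $[-\bar\tau,\bar\tau]$, and they differ at $\bar\tau$. So there are finitely many roots.

**Step 2: convergence.** Trajectories are bounded, because $\log R^\pi$ is bounded and $\gamma<1$. By Proposition 5.3 and LaSalle's principle, the limit set of the policy is a connected subset of a finite set. So the policy converges. The table then converges as well, since $Q\mapsto\gamma\min Q$ is a contraction.

**Step 3: the limiting current is positive.** For $\tau\in T$, the difference $\Delta(\tau)=Q(-\tau)-Q(\tau)$ satisfies
$$\dot\Delta(\tau)=-\Delta(\tau)+\lambda\log\frac{1+\tau z_L(u)}{1-\tau z_L(u)}.$$
While all the $\Delta(\tau)$ are positive, so are $u$ and $z_L(u)$. Hence they stay positive for all time.

Suppose that $u\to0$. Then $\pi\to\pi^0$ and $\Delta\to0$. Write $\pi(\sigma)$ for the probability of a single action of signed strength $\sigma$, and put $Y=\phi d\sum_\tau\tau\pi^0(\tau)\Delta(\tau)>0$. Then
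$$u=d\sum_\tau\tau\,\pi(-\tau)\big(e^{\phi\Delta(\tau)}-1\big)\ge(1-o(1))Y.$$
Using $\log\frac{1+x}{1-x}\ge2x$ and $z_L(u)\ge uI_L(u)$, we obtain
$$\dot Y\ge-Y+\lambda\beta z_L(u)\ge\big(\lambda\beta I_L(0)-1-o(1)\big)Y.$$
For large $L$ we have $\lambda\beta I_L(0)>1$, and this contradicts $Y\to0$.

**Step 4: a bound independent of $L$.** The derivative $\Psi'(z)$ is $s$ times a covariance of $\sigma$ and $\sigma/(1+\sigma z)$. So $\Psi$ is increasing, and $\Psi'(0)=\lambda\beta$. Choose $u_0>0$ and $b$ with $1/(\lambda\beta)<b<I_\infty(u_0)$. For large $L$ and $0<u\le u_0$, we have $z_L(u)\ge uI_L(u_0)\ge bu$. Choose $u_*\le u_0$ so that $\Psi(bu)>u$ on $(0,u_*]$. Then (5.2) has no root in that interval.

**Step 5: size of the current.** By Lemma 5.1, every limit point $u$ of $(u_L)$ solves (5.2) with $I_\infty$ in place of $I_L$.

If $d=1$, then $p_{2m}=4^{-m}\binom{2m}m$ and $I_\infty(u)=1/(u(1+u))$. Hence $z_\infty\equiv1$, which proves (i).

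If $d=2$, then $p_{2m}=16^{-m}\binom{2m}m^2$. The series and the asymptotic expansion of the complete elliptic integral [DLMF, 19.5.1 and 19.12.1] give $\sum_{m\ge0}(1-u^2)^mp_{2m}=\frac2\pi\log\frac4u+o(1)$ as $u\to0$. Therefore
$$I_\infty(u)=\tfrac2\pi\log\tfrac4u-1+o(1).\tag{5.3}$$
The law of $\sigma$ under $\pi^0$ is symmetric, and $\bar\tau<1$. So Taylor's formula gives $\Psi(z)=\lambda\beta z(1+O(z^2))$, uniformly for $s\le1$ and $|z|\le1$. It follows that $u=O(\lambda)$, and then $z_\infty(u)=O(\lambda\log(1/\lambda))$ by (5.3). Dividing (5.2) by $u$ yields
$$1=\lambda\beta I_\infty(u)\big(1+O(\lambda^2\log^2\lambda)\big).$$
Thus $I_\infty(u)=1/(\lambda\beta)+o(1)$, and (5.3) proves (ii). ∎

### 5.3 The Nearly Greedy Regime

Theorem 5.4 concerns symmetric initial tables, and it does not assert stability against other perturbations. Also, for a fixed model, $\beta\to0$ as $\phi\to\infty$, so $Q^0$ regains local stability. We now show that currents persist in this regime, where they attract a full neighborhood.

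**Theorem 5.5.** Let $d\le2$, $T=\{\tau\}$ and $c(\tau)=c_0\tau^2$, with any $\lambda,c_0>0$. Let $\alpha$ be the policy that always steers in direction $e_1$. Suppose that $\tau$ is small enough and $L$ is large enough, depending only on $\lambda/c_0$.

Then, for all large $\phi$, the algorithm (3.1) has a fixed point with uniform global distribution and greedy policy $\alpha$. This point attracts a neighborhood of itself for any three sequences of learning rates in $(0,\frac12]$ with divergent sums.

*Proof.* The multiplier of $I-P^\alpha$ is $\omega=(1-\tau)E/d+\tau(1-e^{ik_1})$. For $\tau\le\frac12$, we have $|\omega|\ge|k|^2/C$ and $|\omega-E/d|\le C\tau|k|$. Here and below $C$ denotes an absolute constant.

Let $G_*$ be the mean of $G^\alpha(e_1,0)$ and $G^\alpha(-e_1,0)$. Fourier inversion gives
$$G^\alpha(\pm e_1,0)=G_*\mp\tau J,\qquad J=\operatorname{Av}_L\frac{\sin^2k_1}{|\omega|^2}.$$
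For $|k|\ge\tau$ we have $|\omega|\le C|k|^2$. The function $\sin^2k_1/|k|^4$ is not integrable at $0$ when $d\le2$. Hence $J\to\infty$ as $(\tau,1/L)\to(0,0)$.

For $d=2$, symmetry of $E$ in $k_1$ and $k_2$ also gives
$$G_*-G^\alpha(\pm e_2,0)=\operatorname{Av}_L\Big[(\cos k_1-\cos k_2)\Big(\frac1\omega-\frac dE\Big)\Big].$$
The summand is $O(\tau/|k|)$, so this is $O(\tau)$ uniformly in $L$.

By (3.2), every action other than $\alpha$ therefore has $R^\alpha(a)\le1-\tau^2(J-C)$, whereas $R^\alpha(\alpha)=1$. Once $\lambda(J-C)>c_0$, the table
$$Q^\alpha(x,a)=c(a)-\lambda\log R^\alpha(a)+\frac{\gamma c(\tau)}{1-\gamma}$$
has $\alpha$ as its unique minimizer. Together with the uniform law and the laws $\nu^{\alpha^{(x,a)}}$, it forms a fixed point $w^\alpha$ of (3.1) with the policy frozen at $\alpha$.

Write (3.1) by blocks as $w^i\leftarrow w^i+\rho^i(F^i(w)-w^i)$, and put $\bar F=\frac12(\mathrm{Id}+F)$. First keep the policy frozen. Each distribution block of $\bar F$ is then an irreducible aperiodic stochastic matrix, so it contracts zero-sum vectors in some norm. The Q-block is a $\frac{1+\gamma}2$-contraction in $Q$ for the supremum norm, and it is locally Lipschitz in the distributions. Give the Q-block a small weight and take the maximum of the block norms. In this norm $\bar F$ is a strict contraction on a small closed ball centered at $w^\alpha$.

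On this ball the soft-min policy converges to $\alpha$ in $C^1$ as $\phi\to\infty$. So for large $\phi$, the unfrozen $\bar F$ maps the ball into itself and contracts it by a factor $\varrho<1$ independent of $\phi$. Its fixed point tends to $w^\alpha$. The translates of this fixed point are fixed points that also tend to $w^\alpha$, so they coincide with it. Hence its global distribution is uniform.

The iteration preserves the ball, and the block distances to the fixed point satisfy
$$\varepsilon^i_{n+1}\le(1-2\rho^i_n)\varepsilon^i_n+2\rho^i_n\varrho\max_j\varepsilon^j_n.$$
Their maximum decreases to some $\ell$. Since the sums of the rates diverge, $\limsup_n\varepsilon^i_n\le\varrho\ell$ for every $i$. Therefore $\ell=0$. ∎

**Remark 5.6** (The other hypotheses of the convergence theorem). The analysis in [Angiuli et al., 2024] requires positive transition probabilities and a bounded Lipschitz cost. Replace $p$ by $(1-\kappa)p+\kappa/N$, and $\log r$ by $\log\max(r,\kappa/2)$. Stationary laws are then at least $\kappa/N$ everywhere, so the truncation is inactive near rest points.

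The table $Q^0$ remains a rest point, by the same symmetry argument. The Jacobians and the ratios $R^\alpha$ are continuous in $\kappa$. So for a fixed model, the stability and instability conclusions of Theorems 4.4 and 5.2 persist for small $\kappa>0$, as does Theorem 5.5. The proof of Proposition 2.2 is uniform in small $\kappa$.

Taking $\gamma$ close to $1$ on a grid, we obtain models that satisfy Assumptions 4.1, 4.5 and 4.11 of that paper: regularity, mixing and a unique pure solution. In these models its GASE assumption fails for every large $\phi$.

## References

An, J., Lu, J., Wu, Y., and Xiang, Y. (2024). Why does the two-timescale Q-learning converge to different mean field solutions? A unified convergence analysis. arXiv:2404.04357.

Anantharam, V. and Tsoucas, P. (1989). A proof of the Markov chain tree theorem. *Statist. Probab. Lett.*, 8:189–192.

Angiuli, A., Detering, N., Fouque, J.-P., Laurière, M., and Lin, J. (2022a). Reinforcement learning algorithm for mixed mean field control games. arXiv:2205.02330.

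Angiuli, A., Fouque, J.-P., and Laurière, M. (2022b). Unified reinforcement Q-learning for mean field game and control problems. *Math. Control Signals Systems*, 34:217–271.

Angiuli, A., Fouque, J.-P., Laurière, M., and Zhang, M. (2023). Convergence of multi-scale reinforcement Q-learning algorithms for mean field game and control problems. arXiv:2312.06659.

Angiuli, A., Fouque, J.-P., Laurière, M., and Zhang, M. (2024). Analysis of multiscale reinforcement Q-learning algorithms for mean field control games. arXiv:2405.17017.

Catalano, C., Castaldo, M., Como, G., and Fagnani, F. (2022). On a network centrality maximization game. arXiv:2211.03685.

Cominetti, R., Quattropani, M., and Scarsini, M. (2022). The buck-passing game. *Math. Oper. Res.*, 47. arXiv:1808.03206.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 19.

Fouque, J.-P., Laurière, M., and Zhang, M. (2025). Convergence of actor-critic learning for mean field games and mean field control in continuous spaces. arXiv:2511.06812.

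Huang, M., Malhamé, R. P., and Caines, P. E. (2006). Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle. *Commun. Inf. Syst.*, 6:221–251.

Lasry, J.-M. and Lions, P.-L. (2007). Mean field games. *Jpn. J. Math.*, 2:229–260.

Perrin, S., Pérolat, J., Laurière, M., Geist, M., Elie, R., and Pietquin, O. (2020). Fictitious play for mean field games: continuous time analysis and applications. In *Advances in Neural Information Processing Systems*.

Pólya, G. (1921). Über eine Aufgabe der Wahrscheinlichkeitsrechnung betreffend die Irrfahrt im Straßennetz. *Math. Ann.*, 84:149–160.

Schweitzer, P. J. (1968). Perturbation theory and finite Markov chains. *J. Appl. Probab.*, 5:401–413.

Simon, B. (1976). The bound state of weakly coupled Schrödinger operators in one and two dimensions. *Ann. Physics*, 97:279–288.

Watson, G. N. (1939). Three triple integrals. *Quart. J. Math.*, 10:266–276.

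## A Proof of Proposition 2.2

Let $\mu_0$ be uniform. For a policy $\pi$, put
$$\eta=\max_x(1-\pi(0|x)),\qquad c^\pi(x)=\sum_a\pi(a|x)c(a),\qquad\nu_\gamma=(1-\gamma)\sum_n\gamma^n\mu_0(P^\pi)^n.$$
On the compact set of policies, $\nu^\pi$ is smooth and bounded below, and $G^\pi$ is bounded. Hence, with positive constants independent of $\pi$ and $\gamma$,
$$\|c^\pi\|_\infty+\|\log(N\nu^\pi)\|_\infty\le C\eta,\qquad\langle\nu^\pi,c^\pi\rangle\ge c_1\eta.$$
Multiplying $\nu_\gamma(I-P^\pi)=(1-\gamma)(\mu_0-\nu_\gamma P^\pi)$ by $G^\pi$ gives $\|\nu_\gamma-\nu^\pi\|_1\le C(1-\gamma)$. We also have $\langle\nu^\pi,\log(N\nu^\pi)\rangle\ge0$. So for $0\le\lambda'\le\lambda+\lambda_{\rm gl}$,
$$\langle\nu_\gamma,\,c^\pi+\lambda'\log(N\nu^\pi)\rangle\ge\big(c_1-C'(1-\gamma)\big)\eta.$$
For $\gamma$ close to $1$, this is positive unless $\pi$ is the idle policy.

Taking $\lambda'=\lambda$ shows that idling is the best response to the uniform law. Taking $\lambda'=\lambda+\lambda_{\rm gl}$ shows that any other policy $\pi$ has positive cost against $\hat\mu=\nu^\pi$. Idling against the same $\hat\mu$ costs $\frac{\lambda_{\rm gl}}N\sum_x\log(N\hat\mu(x))\le0$ per step. So $(\pi,\nu^\pi)$ is not a solution. ∎

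## B The Upper Bound on $\chi$ for Tori

By (4.2), $\langle\xi,K\xi\rangle\le\|B_\xi G\|_{\rm HS}^2$. We bound this norm one row at a time.

Fix $x$ and write $\xi(x,x\pm e_j)=b_j\pm a_j$, where $\sum_jb_j=0$. This vertex contributes $(|a|^2+|b|^2)/d$ to $\|\xi\|^2$. By Parseval's identity and the lattice symmetries, row $x$ of $B_\xi G$ has squared norm
$$\operatorname{Av}_L\frac{(\sum_ja_j\sin k_j)^2+(\sum_jb_j\cos k_j)^2}{E^2}=\frac{|a|^2I_L(0)+|b|^2\tilde I_L}d,$$
where
$$\tilde I_L=\frac d2\operatorname{Av}_L\frac{(\cos k_1-\cos k_2)^2}{E^2}.$$
For $d=1$ we have $b=0$, and the second term is absent. For $d\ge2$ it suffices to show that $\tilde I_L\le I_L(0)$ for large $L$.

Since $|\cos k_1-\cos k_2|\le E$, we have $\tilde I_L\le d/2$. This settles $d=2$, where $I_L(0)\to\infty$.

For $d\ge3$, both sums converge to finite integrals. Insert $E^{-2}=\int_0^\infty te^{-tE}dt$ in each of them. By Tonelli's theorem and symmetry,
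$$\lim_{L\to\infty}\big(I_L(0)-\tilde I_L\big)=d\int_0^\infty te^{-dt}\int(\cos k_1\cos k_2-\cos2k_1)\,e^{t\sum_j\cos k_j}\,\frac{\mathrm dk}{(2\pi)^d}\,\mathrm dt.$$
Expand $e^{t(\cos k_1+\cos k_2)}$ in powers of $t$. Up to a positive factor, the term of order $n$ integrates to the number of $n$-step walks in $\mathbb Z^2$ from $0$ to $(1,1)$, minus the number from $0$ to $(2,0)$. Both counts vanish for $n=0$ and for odd $n$. For $n=2m\ge2$, their difference is
$$\binom{2m}{m+1}\binom{2m}m-\binom{2m}{m+1}^2>0.$$
The limit is therefore positive, and $\chi\le I_L(0)$ for all large $L$. ∎
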